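\documentclass[a4paper,10pt]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib,hyperref}

\newtheorem{thm}{Theorem}
\numberwithin{thm}{section}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\newcommand{\dd}{{\rm d}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\E}{{\rm E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\given}{\,|\,}
\newcommand{\real}{\mathbb{R}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Leb}{{\rm Leb}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\wh}{\widehat}

\title{Sharp bandwidth thresholds for strong convergence\\ of kernel density predictives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a kernel density estimate is used as a predictive rule, its predictive distributions are known to converge weakly, almost surely, to a random probability measure. We determine when they converge in stronger senses. For any kernel on $\real^d$ with a logarithmic moment, and regularly decreasing bandwidths $h_n$, the predictives converge in total variation if $\sum_n n^{-2}h_n^{-d}$ is finite, and their limit is singular if it is infinite. Under mild further regularity, the predictive densities converge uniformly if $\sum_n n^{-3/2}h_n^{-d/2}$ is finite, and the limit has no bounded density if it is infinite. For $h_n\propto n^{-a}$ both conditions reduce to $a<1/d$, and we also find the exact Sobolev smoothness and Hausdorff dimension of the limit. This solves the total variation problem posed by Christensen, Svardal, R{\o}nneberg and Stoltenberg, including the cases left open in their later work with Hilbert.
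\end{abstract}

\section{Introduction}\label{sec:intro}
In predictive Bayesian inference, a model is specified by a rule for predicting the next observation, and posterior uncertainty is obtained by running the rule forward from the data \citep{fong2023}. This paper concerns the rule given by the kernel density estimator. Let $Y_1,\ldots,Y_m\in\real^d$ be the observed data, $K$ a probability density on $\real^d$, and $(h_n)$ a sequence of bandwidths. With $\calG_n=\sigma(Y_1,\ldots,Y_n)$, further points are generated by
\begin{equation}\label{eq:scheme}
Y_{n+1}\given\calG_n\sim\alpha_n,\qquad \alpha_n(\dd y)=f_n(y)\,\dd y,\qquad f_n(y)=\frac{1}{nh_n^d}\sum_{i=1}^nK\Big(\frac{y-Y_i}{h_n}\Big),\quad n\ge m.
\end{equation}
If the predictives converge weakly almost surely (a.s.), written $\alpha_n\Rightarrow\alpha$ a.s., then the law of $\alpha$ is the martingale posterior. In practice one stops at a large $n$ and treats $f_n$ as a posterior draw of the density. Weak convergence does not justify this. One needs to know that $\alpha$ has a density $f$, and that $f_n$ approaches it. Our aim is to find exactly when this is so.

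For $d=1$ and $h_n\propto n^{-a}$, \citet[Theorem~2.1]{christensen2026} proved that $\alpha_n\Rightarrow\alpha$ a.s.\ when $K$ has mean zero and finite variance. They treated absolute continuity of $\alpha$ for the Gaussian kernel, conjectured it for more general kernels, and asked whether the convergence holds in total variation. Independently, \citet{hilbert2026} proved weak convergence on $\real^d$ when $K$ has a first moment and $h_n=O(n^{-a})$. The strongest results we know of are in the joint revision by \citet{hilbertetal2026}, where $h_n\propto n^{-a}$. Their Theorem~2.7 gives absolute continuity for $d=1$ and $a<1$, for bounded, symmetric, unimodal kernels with a first moment. Their Theorem~2.8 gives uniform convergence of $f_n$ for $a<1/(2d)$, for kernels with a second moment, a nonnegative characteristic function, and more than $2d/(1-2ad)$ integrable derivatives. They list total variation convergence for $1/2\le a<1$, or for other kernels, as open. General results linking absolute continuity to total variation convergence \citep{berti2013,battiston2026} require the predictives to be martingales, or nearly so, which is not known for \eqref{eq:scheme} in general.

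We show that the answers are governed by two series,
\[
\sum_n\frac{\eps_n}{n}\qquad\text{and}\qquad\sum_n\frac{\sqrt{\eps_n}}{n},\qquad\text{where}\quad\eps_n=\frac{1}{nh_n^d}.
\]
Under the regularity conditions stated below, the first series decides between convergence in total variation and a singular limit (Theorem~\ref{thm:tv}). The kernel need not be bounded, symmetric or smooth, nor have a mean. The second series decides between uniform convergence and an unbounded limiting density (Theorem~\ref{thm:unif}). For $h_n\propto n^{-a}$, both modes of convergence thus extend from $a<1/(2d)$ to $a<1/d$, and both fail for $a\ge1/d$.

Several of our tools come from earlier work. The operators $T_n$ below appear in \citet[Appendix~D]{christensen2026}, and the martingale of characteristic functions in \citet{hilbert2026}. \citet{hilbertetal2026} describe the posterior mean through independent ancestry indicators, and use a maximal inequality to dominate the characteristic functions. Similar second moment Fourier bounds were used by \citet{benjamini2009} for branching random walks with shrinking steps. The two series are analogues of classical conditions for random Fourier series \citep{salem1954,kahane1985}, and from that theory we borrow the use of doubly exponential blocks together with Bernstein's inequality. The singularity proof is in the spirit of the dichotomy of \citet{kakutani1948}.

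Section~\ref{sec:main} contains the general results, and Section~\ref{sec:examples} specialises them to two families of bandwidths. The proofs of Theorems~\ref{thm:unif} and~\ref{thm:smooth} are in the appendix.

\section{Predictive resampling with general kernels}\label{sec:main}
Let $Z$ have density $K$. We assume throughout that
\begin{enumerate}[label=(A\arabic*)]
\item $\E\log(1+|Z|)<\infty$;
\item $h_n>0$ is nonincreasing for large $n$, and $\limsup_n h_{2n}/h_n<1$.
\end{enumerate}
Condition (A2) holds for $h_n\propto n^{-a}(\log n)^b$ with any $a>0$ and $b\in\real$.

Our conclusions are almost sure statements, so we may condition on any initial segment of the sequence. The starting points may therefore be random, which covers both resampling schemes of \citet{christensen2026}. In the proofs we take them to be fixed, and we take $m\ge3$ so large that $(h_n)_{n\ge m}$ is nonincreasing and, for some $\gamma>0$,
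\begin{equation}\label{eq:decay}
h_k\le(2n/k)^\gamma h_n,\qquad k\ge n\ge m.
\end{equation}
Put $\tau_k=\sum_{n\ge k}\eps_n/n$. Monotonicity of the bandwidths gives
\begin{equation}\label{eq:eps}
\eps_k\ge(n/k)\,\eps_n\quad\text{for }k\ge n,\qquad\text{and hence}\qquad\eps_n\le\tau_n.
\end{equation}
We write $\PP_n=n^{-1}\sum_{i\le n}\delta_{Y_i}$ and $K_n(y)=h_n^{-d}K(y/h_n)$, so that $f_n=\PP_n*K_n$. The same rescaling defines $L_n$, $V_n$ and $\chi_n$ for the auxiliary kernels $L$, $V$ and $\chi$. Densities are identified with their measures, $\nu g=\int g\,\dd\nu$, and $\wh\nu(t)=\int e^{it\cdot y}\nu(\dd y)$. The letters $c$ and $C$ denote positive nonrandom constants that may change from line to line.

\subsection{The martingale of posterior means}
Define $T_n=(n\delta_0+K_n)/(n+1)$ and $\Delta_{n+1}=\delta_{Y_{n+1}}-\alpha_n$. The $\Delta_n$ are martingale differences, and
\begin{equation}\label{eq:rec}
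\PP_{n+1}=\PP_n*T_n+\frac{\Delta_{n+1}}{n+1}.
\end{equation}
Let $T_{j,n}=T_j*\cdots*T_{n-1}$, with $T_{j,n}=\delta_0$ if $j\ge n$. To pass to $n=\infty$, take independent variables $I_k\sim{\rm Bernoulli}(1/(k+1))$ and $Z_k\sim K$, and set $R_n=\sum_{k\ge n}I_kh_kZ_k$.

\begin{lem}\label{lem:mean}
The series $R_n$ converges a.s., its law $\rho_n=T_{n,\infty}$ has a density $r_n$, and
\[
\eta(u):=\sup_{n\ge m}\Pr(|R_n|>uh_n)+\Pr(|Z|>u)\to0\qquad\text{as }u\to\infty.
\]
There is a random probability measure $\alpha$ such that $\PP_n\Rightarrow\alpha$ and $\alpha_n\Rightarrow\alpha$ a.s. The measures $M_n=\PP_n*\rho_n$ satisfy
\begin{equation}\label{eq:M}
M_n=\E\{\alpha\given\calG_n\},\qquad M_{n+1}-M_n=\frac{\Delta_{n+1}*\rho_{n+1}}{n+1}.
\end{equation}
\end{lem}

\begin{proof}
Group the indices into blocks $2^in\le k<2^{i+1}n$ and use \eqref{eq:decay}. For every $u>0$,
\begin{equation}\label{eq:logsum}
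\sum_{k\ge n}\frac{1}{k+1}\E\min\Big\{1,\frac{h_k|Z|}{uh_n}\Big\}
\le\sum_{i\ge0}\E\min\Big\{1,\frac{2^{\gamma(1-i)}|Z|}{u}\Big\}\le C\,\E\log\Big(1+\frac{|Z|}{u}\Big).
\end{equation}
The right side is finite, so $R_n$ converges absolutely a.s. It also bounds $\Pr(|R_n|>uh_n)$, and it tends to zero as $u\to\infty$. Almost surely $I_k=1$ for some $k\ge n$, and conditioning on the first such $k$ shows that $R_n$ has a density.

Let $g$ be bounded and Lipschitz. Then $\sum_n|(\PP_n*T_n)g-\PP_ng|<\infty$ by \eqref{eq:logsum}, and the partial sums of $\sum_n\Delta_ng/n$ form an $L^2$-bounded martingale. By \eqref{eq:rec}, $\PP_ng$ converges a.s. Using a countable dense set of such $g$ in $C_0(\real^d)$, we see that $\PP_n$ converges vaguely a.s.\ to a subprobability measure $\alpha$. For $g\in C_0(\real^d)$, bounded convergence gives
\[
\E\{\alpha g\given\calG_n\}=\lim_k(\PP_n*T_{n,k})g=M_ng.
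\]
This is the first identity in \eqref{eq:M}. It implies $\E\,\alpha(\real^d)=1$, so $\PP_n\Rightarrow\alpha$ a.s., and $\alpha_n\Rightarrow\alpha$ follows since $h_n\to0$. The second identity follows from \eqref{eq:rec} and $\rho_n=T_n*\rho_{n+1}$.
\end{proof}

\subsection{Almost sure convergence in total variation}
Write $\norm{\alpha_n-\alpha}_{\rm TV}=\sup_A|\alpha_n(A)-\alpha(A)|$. Our main result is the following dichotomy.

\begin{thm}\label{thm:tv}
Let $(\alpha_n)$ be given by \eqref{eq:scheme}, and assume {\rm (A1)} and {\rm (A2)}.
\begin{enumerate}[label={\rm(\roman*)}]
\item If $\sum_n n^{-2}h_n^{-d}<\infty$, then a.s.\ $\alpha$ has a density $f\in L^2(\real^d)$ and $\norm{\alpha_n-\alpha}_{\rm TV}\to0$.
\item If $\sum_n n^{-2}h_n^{-d}=\infty$, then a.s.\ $\alpha$ is singular with respect to Lebesgue measure, and so $\norm{\alpha_n-\alpha}_{\rm TV}=1$ for every $n$.
\end{enumerate}
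\end{thm}

Part (i) needs no smoothness of $K$, because the resampling itself damps each frequency until the bandwidth is small enough to resolve it. By the Riemann--Lebesgue lemma, every sufficiently large $\Lambda$ satisfies $|\wh K(t)|\le1/4$ for $|t|>\Lambda$. Fix such a $\Lambda$, on which constants may depend, and define
\[
N(t)=\min\{n\ge m\colon h_n|t|\le\Lambda\},\qquad G(t)=\sup_{n\ge N(t)}|\wh\PP_n(t)|.
\]

\begin{lem}\label{lem:fourier}
Let $t\in\real^d$ and $N=N(t)$. With constants not depending on $t$, $n$ or $k$,
\begin{enumerate}[label={\rm(\alph*)}]
\item $|\wh T_{j,n}(t)|\le2\min\{1,(j/N)^{3/4}\}$ and $\sum_{j\ge m}j^{-2}|\wh T_{j,n}(t)|^2\le12/N$, for $N\le n\le\infty$;
\item $|\wh\rho_n(t)|\ge c$ for $n\ge N$;
\item $\E\,G(t)^4\le C/N^2$;
\item $\int_{\{t\colon N(t)\ge k\}}N(t)^{-1}\,\dd t\le C\tau_k$ for $k\ge m$.
\end{enumerate}
\end{lem}

\begin{proof}
For $m\le i<N$ we have
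\[
|\wh T_i(t)|\le1-\frac{3}{4(i+1)}\le\Big(\frac{i+1}{i+2}\Big)^{3/4}.
\]
Multiplying over $j\le i<N$ gives the first bound in (a), and summing over $j$ gives the second.

For (b), note that $|1-\wh T_i(t)|\le2(i+1)^{-1}\E\min\{1,h_i|t||Z|\}\le1/2$. Since $|t|\le\Lambda/h_n$, \eqref{eq:logsum} with $u=1/\Lambda$ gives $\sum_{i\ge n}|1-\wh T_i(t)|\le C$. The product $\wh\rho_n(t)=\prod_{i\ge n}\wh T_i(t)$ therefore has modulus at least $e^{-2C}$.

By \eqref{eq:M}, $\wh M_n(t)=\wh\PP_n(t)\wh\rho_n(t)$ is a martingale whose increment at time $j$ has modulus at most $2|\wh\rho_j(t)|/j$. The Burkholder--Davis--Gundy inequality and (a) give
\[
\E\sup_n|\wh M_n(t)|^4\le C\Big(|\wh\rho_m(t)|^2+4\sum_{j>m}j^{-2}|\wh\rho_j(t)|^2\Big)^2\le\frac{C}{N^2}.
\]
Together with (b), this proves (c). For (d), write $1/N(t)=\sum_{n\ge N(t)}1/\{n(n+1)\}$ and note that $\{t\colon N(t)\le n\}$ is a ball of radius $\Lambda/h_n$.
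\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tv}(i)]
Parts (c) and (d) of the lemma give $\E\int G^2\,\dd t\le C\tau_m<\infty$. Since $|\wh\alpha|\le G$, the measure $\alpha$ a.s.\ has a density $f\in L^2$.

Given $\delta>0$, convolve $K$ with a sufficiently concentrated Fej\'er kernel to get a probability density $L$ with $\norm{K-L}_1<\delta$ and with $\wh L$ compactly supported. Choose $\Lambda$ so large that $\wh L(t)=0$ for $|t|>\Lambda$. The Fourier transform $\wh\PP_n(t)\wh L(h_nt)$ of $\PP_n*L_n$ vanishes for $n<N(t)$, so it is dominated by $G(t)$ for all $n$. It converges pointwise to $\wh\alpha(t)$. By dominated convergence and Plancherel's theorem, $\PP_n*L_n\to f$ in $L^2$ a.s. These are probability densities, so Scheff\'e's lemma gives convergence in $L^1$. Finally $\norm{f_n-\PP_n*L_n}_1\le\norm{K-L}_1<\delta$, and we let $\delta\to0$ along a sequence.
\end{proof}

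\begin{proof}[Proof of Theorem~\ref{thm:tv}(ii)]
Let $g_n=\PP_n*r_n$ be the density of $M_n$, let $q_n=\alpha_n*r_{n+1}$, and put $\mu=\Leb\otimes\Pr$. By \eqref{eq:M} and Fubini's theorem, for almost every $x$ the sequence $g_n(x)$ is a nonnegative martingale with increments
\[
D_{n+1}(x)=\frac{r_{n+1}(x-Y_{n+1})-q_n(x)}{n+1}.
\]
Thus $g_n\to g_\infty$ $\mu$-a.e., with $\int g_\infty\,\dd\mu\le1$. We show that $g_\infty=0$, by bounding the total fluctuation of these martingales from above and from below.

The function $\Psi(v)=e^{-v}-1+v$ is nonnegative, and $\Psi(v)\ge\frac13v\min(1,v)$ for $v\ge0$. The martingale property gives $\E\,e^{-g_{n+1}(x)}-\E\,e^{-g_n(x)}=\E\,e^{-g_n(x)}\Psi(D_{n+1}(x))$. Summing over $n$ and integrating over $x$, we obtain
\begin{equation}\label{eq:budget}
\sum_{n\ge m}J_n\le\int(1-e^{-g_m})\,\dd x\le1,\qquad\text{where}\quad J_n=\int e^{-g_n}\Psi(D_{n+1})\,\dd\mu.
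\end{equation}

For the lower bound, fix $u>0$ and $\delta\in(0,1)$, and set
\[
r'_{n+1}=r_{n+1}\ind\{r_{n+1}\ge2\delta h_n^{-d}\},\qquad A_n=\{(x,\omega)\colon q_n(x)\le\delta h_n^{-d}\}.
\]
Splitting the integral at $|x|=uh_n$ shows that $\int(r_{n+1}-r'_{n+1})\,\dd x\le\eta(u)+2\delta(2u)^d$. Markov's inequality gives $\mu(A_n^c)\le h_n^d/\delta\to0$. On $A_n$, whenever $r'_{n+1}(x-Y_{n+1})>0$, we have
\[
D_{n+1}(x)\ge\frac{r'_{n+1}(x-Y_{n+1})}{4n}\ge\frac{\delta\eps_n}{2}.
\]
Hence $\Psi(D_{n+1}(x))\ge\delta\min(1,\eps_n)\,r'_{n+1}(x-Y_{n+1})/(24n)$ everywhere on $A_n$. Conditioning on $\calG_n$ yields
\begin{equation}\label{eq:Jlower}
J_n\ge\frac{\delta\min(1,\eps_n)}{24n}\Big\{\int_{A_n}e^{-g_n}q_n\,\dd\mu-\eta(u)-2\delta(2u)^d\Big\}.
\end{equation}
Now $q_n=\PP_n*r_{n+1}*K_n$ and $\norm{r_n-r_{n+1}}_1\le2/(n+1)$, so
\[
\int(g_\infty-q_n)^+\dd\mu\le\int|g_\infty-g_\infty*K_n|\,\dd\mu+\int(g_\infty-g_n)^+\dd\mu+\frac{2}{n+1}.
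\]
The right side tends to zero by dominated convergence, as $(K_n)$ is an approximate identity. It follows that
\[
\liminf_n\int_{A_n}e^{-g_n}q_n\,\dd\mu\ge\lim_n\int_{A_n}e^{-g_n}g_\infty\,\dd\mu=\int e^{-g_\infty}g_\infty\,\dd\mu=:\theta.
\]
Suppose $\theta>0$. Choose $u$, and then $\delta$, so that $\eta(u)+2\delta(2u)^d<\theta/2$. Then \eqref{eq:budget} and \eqref{eq:Jlower} give $\sum_n\min(1,\eps_n)/n<\infty$. By \eqref{eq:eps}, $\eps_n>1$ forces $\eps_k\ge1/2$ for $n\le k\le2n$, so it can occur only finitely often. Hence $\sum_n\eps_n/n<\infty$, contrary to assumption. So $\theta=0$, that is, $g_\infty=0$ $\mu$-a.e.

Let $f^{\rm ac}$ be a jointly measurable density of the absolutely continuous part of $\alpha$. By \eqref{eq:M}, $\E\{f^{\rm ac}(x)\given\calG_n\}\le g_n(x)$ a.s.\ for almost every $x$. L\'evy's upward theorem gives $f^{\rm ac}\le g_\infty=0$ $\mu$-a.e.
\end{proof}

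\subsection{Uniform convergence of the predictive densities}
Credible bands for the density call for uniform convergence. Say that $K$ is \emph{directly Riemann integrable} if it is continuous almost everywhere and
\[
\norm{K}_*:=\sum_{k\in\mathbb{Z}^d}\ \sup_{z\in k+[0,1)^d}|K(z)|<\infty.
\]
The Gaussian, uniform, triangular, Epanechnikov, Laplace and Cauchy kernels all qualify. So do the kernels in Theorem~2.8 of \citet{hilbertetal2026}, by the Sobolev inequality on each unit cube.

\begin{thm}\label{thm:unif}
In addition to {\rm (A1)} and {\rm (A2)}, suppose that $K$ is directly Riemann integrable and that $nh_n^d$ is nondecreasing for large $n$.
\begin{enumerate}[label={\rm(\roman*)}]
\item If $\sum_n n^{-3/2}h_n^{-d/2}<\infty$, then a.s.\ $\alpha$ has a bounded continuous density $f$, and $\sup_y|f_n(y)-f(y)|\to0$.
\item If $\sum_n n^{-3/2}h_n^{-d/2}=\infty$, then a.s.\ $\alpha$ has no bounded density. In particular, $(f_n)$ does not converge uniformly.
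\end{enumerate}
\end{thm}

The proof is in Appendices~\ref{app:unif} and~\ref{app:unbounded}. The square root has a simple explanation. Between times $n$ and $2n$, the density acquires fluctuations of size $\sqrt{\eps_n}$ on the spatial scale $h_n$. At a fixed point their variances add up, which gives the series of Theorem~\ref{thm:tv}. At a point chosen scale by scale to follow the upward fluctuations, their sizes add up.

\subsection{Smoothness and dimension of the limiting distribution}
For power bandwidths, the regularity of $\alpha$ can be determined on both sides of the threshold. For $s\in\real$, write $\alpha\in H^s$ if $\norm{\alpha}_{H^s}^2=\int(1+|t|)^{2s}|\wh\alpha(t)|^2\,\dd t$ is finite.

\begin{thm}\label{thm:smooth}
Assume {\rm (A1)}, and let $h_n\propto n^{-a}$ with $a>0$. The following hold a.s.
\begin{enumerate}[label={\rm(\roman*)}]
\item $\alpha\in H^s$ if and only if $s<(1/a-d)/2$.
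\item $\alpha$ is carried by a set of Hausdorff dimension $\min(d,1/a)$, and gives no mass to any Borel set of smaller dimension.
\end{enumerate}
\end{thm}

See Appendix~\ref{app:smooth} for the proof.

\section{Two families of bandwidths}\label{sec:examples}
For power bandwidths the two series converge together, and the theorems above give the following.

\begin{cor}\label{cor:power}
Assume {\rm (A1)}, and let $h_n\propto n^{-a}$. If $0<a<1/d$, then $\alpha_n\to\alpha$ in total variation a.s., and the densities converge uniformly a.s.\ when $K$ is directly Riemann integrable. If $a\ge1/d$, then $\alpha$ is a.s.\ singular.
\end{cor}

For $d=1$ and $a<1$, this confirms the conjecture of \citet{christensen2026} for every kernel with a logarithmic moment. It also shows that the restriction $a<1$ cannot be removed. That restriction is used in the proof of their Theorem~2.3, and is made explicit by \citet{hilbertetal2026}.

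The classical bandwidth for estimating a density of smoothness $\beta$ has $a=1/(2\beta+d)$. By Theorem~\ref{thm:smooth}, posterior draws then lie in $H^s$ exactly for $s<\beta$, whatever the kernel. For instance, with $d=1$ and $h_n=n^{-1/5}$, the Gaussian and the uniform kernel both give draws that are in $H^s$ for all $s<2$ and are not in $H^2$.

The two thresholds separate on the logarithmic scale. Let $h_n^d=(\log n)^b/n$ with $b\ge0$, and let $K$ be directly Riemann integrable and satisfy (A1). Almost surely, we have the following.
\begin{center}
\begin{tabular}{lll}
\hline
Exponent & Limit $\alpha$ & Convergence of the predictives\\
\hline
$b\le1$ & singular & weak, but not in total variation\\
$1<b\le2$ & unbounded density in $L^2$ & in total variation, but not uniform\\
$b>2$ & bounded continuous density & uniform\\
\hline
\end{tabular}
\end{center}
For independent data, the kernel estimate is $L^1$-consistent for every $b>0$ \citep{devroye1983}. A bandwidth can therefore be consistent in the frequentist sense and still give a martingale posterior concentrated on singular measures.

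\appendix
\section{Remaining proofs}
For the proof of Theorem~\ref{thm:unif} we enlarge $m$ so that $(\eps_n)_{n\ge m}$ is nonincreasing, and we put
\[
\Gamma_n=h_n^{-d}\sup_x\PP_n(x+h_n[0,1]^d).
\]
Partitioning $\real^d$ into cubes of side $h_n$ shows that, for any function $L$,
\begin{equation}\label{eq:amalgam}
\norm{\PP_n*L_n}_\infty\le\norm{L}_*\,\Gamma_n.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:unif}(i)}\label{app:unif}
Fix a Schwartz function $\chi\ge0$ such that $\chi\ge1$ on $[-1,1]^d$ and $\wh\chi$ has compact support. Take $\Lambda$ so large that this support lies in $\{|t|\le\Lambda/2\}$. Let $V$ be a real even Schwartz function with $0\le\wh V\le1$, with $\wh V(t)=1$ for $|t|\le\Lambda/2$, and with $\wh V(t)=0$ for $|t|\ge\Lambda$. For large $\ell$, define
\[
k_\ell=2^{2^\ell},\qquad b_\ell=\tau_{k_{\ell-1}}+k_\ell^{-1/8},\qquad u_\ell=(b_\ell\log k_\ell)^{1/2}.
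\]
Since $\eps_n$ is nonincreasing, $\tau_{k_\ell}\le C\sum_{i\ge\ell}2^i\eps_{k_i}$. Hence
\[
\sum_\ell2^{\ell/2}\tau_{k_\ell}^{1/2}\le C\sum_\ell2^{\ell/2}\sum_{i\ge\ell}2^{i/2}\eps_{k_i}^{1/2}\le C\sum_i2^i\eps_{k_i}^{1/2}\le C\sum_n\frac{\sqrt{\eps_n}}{n}<\infty,
\]
and so $\sum_\ell u_\ell<\infty$. Let $S_n=\lceil\max_{m\le j\le n}\norm{f_j}_\infty\rceil$. The main step is a bound on one band of frequencies at all later times.

\begin{lem}\label{lem:band}
There is a constant $C_2$ such that a.s., for all sufficiently large $\ell$,
\[
\norm{\PP_n*(V_p-V_{k_\ell})}_\infty\le C_2S_nu_\ell\qquad\text{whenever }k_\ell<p\le k_{\ell+1}\text{ and }n\ge p.
\]
\end{lem}

\begin{proof}
Let $\ell$ be large, write $k=k_\ell$, and fix $k<p\le k^2$. Put $W=V_p-V_k$ and $w_j=j^{-1}T_{j,p}*W$ for $j\ge m$. The constants below do not depend on $\ell$ or $p$.

We first bound the $w_j$. We have $|\wh W|\le1$, and $\wh W(t)\ne0$ implies $h_p|t|\le\Lambda$ and $h_k|t|>\Lambda/2$. By \eqref{eq:decay}, such $t$ satisfy $\sqrt k\le ck\le N(t)\le p$. Plancherel's theorem and Lemma~\ref{lem:fourier}(a),(d) give
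\begin{equation}\label{eq:w2}
\sum_{j\ge m}\norm{w_j}_2^2\le C\tau_{\sqrt k},\qquad
\sum_{m\le j\le\sqrt k}\norm{w_j}_2^2\le Ck^{1/4}\int_{N(t)\ge ck}\frac{\dd t}{N(t)^{3/2}}\le Ck^{-1/4}.
\end{equation}
For $j\ge p$ we have $w_j=W/j$, so $\norm{w_j}_\infty\le C\eps_p\le C\tau_{\sqrt k}$. For $j<p$ we have $w_j=w_{j+1}+j^{-1}K_j*w_{j+1}$. Thus, for every $j$,
\[
\norm{w_j}_\infty\le C\tau_{\sqrt k}+\sum_{i\ge m}\frac{\norm{K_i}_2}{i}\norm{w_{i+1}}_2,\qquad\text{where}\quad\frac{\norm{K_i}_2^2}{i^2}=\norm{K}_2^2\,\frac{\eps_i}{i}.
\]
By Cauchy--Schwarz and \eqref{eq:w2}, the terms with $i<\sqrt k$ contribute at most $Ck^{-1/8}$, and the others at most $C\tau_{\sqrt k}$. So for some constant $C_1$,
\[
\sum_j\norm{w_j}_2^2\le C_1b_\ell,\qquad\sup_j\norm{w_j}_\infty\le C_1b_\ell.
\]
Put $\lambda=(\log k)/u_\ell$. Since $u_\ell\to0$, for large $\ell$ we have
\begin{equation}\label{eq:lambda}
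\lambda^2\sum_j\norm{w_j}_2^2\le C_1\log k,\qquad\lambda\sup_j\norm{w_j}_\infty\le C_1u_\ell\le\frac1m.
\end{equation}

Now let $F_j=j\,\PP_j*w_j$, which equals $\PP_j*W$ for $j\ge p$. By \eqref{eq:rec},
\[
F_{j+1}=\widetilde F_j+\Delta_{j+1}*w_{j+1},
\]
where $\widetilde F_j=F_j$ if $j<p$, and $\widetilde F_j=T_j*F_j$ if $j\ge p$. Define
\[
\Phi(F)=1+\int\{\cosh(\lambda F(x))-1\}\,\dd x.
\]
Jensen's inequality gives $\Phi(\widetilde F_j)\le\Phi(F_j)$. Given $\calG_j$, the variable $\xi=\lambda(\Delta_{j+1}*w_{j+1})(x)$ has mean zero, modulus at most $1$, and variance at most $v(x)=\lambda^2(f_j*w_{j+1}^2)(x)$. Since $e^{\pm\xi}\le1\pm\xi+\xi^2$,
\[
\E\{\cosh(\lambda F_{j+1}(x))-1\given\calG_j\}\le\{1+v(x)\}\{\cosh(\lambda\widetilde F_j(x))-1\}+v(x).
\]
Here $\sup_xv(x)\le\lambda^2\norm{f_j}_\infty\norm{w_{j+1}}_2^2$ and $\int v\,\dd x=\lambda^2\norm{w_{j+1}}_2^2$. For an integer $s\ge1$, let $\zeta_s$ be the first $j\ge m$ with $\norm{f_j}_\infty>s$. Integrating over $x$ gives
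\[
\E\{\Phi(F_{j+1})\given\calG_j\}\le(1+s\lambda^2\norm{w_{j+1}}_2^2)\,\Phi(F_j)\qquad\text{on }\{j<\zeta_s\}.
\]
By \eqref{eq:lambda}, the product of all these factors is at most $k^{C_1s}$. Also $\norm{\lambda F_m}_\infty\le1$, so $\Phi(F_m)\le1+\lambda^2m^2\norm{w_m}_2^2\le k$ for large $\ell$. The maximal inequality for nonnegative supermartingales yields
\[
\Pr\Big(\sup_{j\le\zeta_s}\Phi(F_j)>k^{(C_1+4)s}\Big)\le k^{1-4s}.
\]
The sum of these bounds over $p\le k^2$ and $s\ge1$ is at most $2/k_\ell$, which is summable in $\ell$. Apply the Borel--Cantelli lemma and take $s=S_n$. Almost surely, for all large $\ell$, all $p$ and all $n\ge p$, we get $\Phi(F_n)\le k^{(C_1+4)S_n}$.

It remains to pass to the supremum norm. The function $F_n$ vanishes at infinity, and $\wh F_n$ is supported in $\{|t|\le\Lambda/h_p\}$. Bernstein's inequality gives $|\nabla F_n|\le(\Lambda/h_p)\norm{F_n}_\infty$. Hence $|F_n|\ge\norm{F_n}_\infty/2$ on a ball of volume $ch_p^d\ge c/(k^2\eps_m)$. So $\cosh(\lambda\norm{F_n}_\infty/2)\le1+Ck^2\Phi(F_n)$, and taking logarithms gives $\norm{F_n}_\infty\le C_2S_n(\log k)/\lambda=C_2S_nu_\ell$.
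\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unif}(i)]
Put $\bar u_\ell=\sum_{i\ge\ell}u_i$. Summing the lemma over consecutive bands shows that a.s., for all large $\ell$ and all $n>k_\ell$,
\begin{equation}\label{eq:tele}
\norm{\PP_n*V_n-\PP_n*V_{k_\ell}}_\infty\le C_2S_n\bar u_\ell.
\end{equation}
Since $\chi_n=\chi_n*V_n$, it follows that
\[
\Gamma_n\le\norm{\PP_n*\chi_n}_\infty\le\norm{\chi}_1\big(\norm{V_{k_\ell}}_\infty+C_2S_n\bar u_\ell\big).
\]
Choose $\ell$ so large that also $\norm{K}_*\norm{\chi}_1C_2\bar u_\ell\le1/2$. By \eqref{eq:amalgam}, for $n>k_\ell$,
\[
S_n\le S_{k_\ell}+1+\norm{K}_*\norm{\chi}_1\norm{V_{k_\ell}}_\infty+S_n/2.
\]
Thus $(S_n)$ is a.s.\ bounded, and so is $(\Gamma_n)$.

For fixed $\ell$, the translates of $V_{k_\ell}$ are uniformly bounded and Lipschitz. Hence $\PP_n\Rightarrow\alpha$ implies that $\PP_n*V_{k_\ell}$ converges uniformly. By \eqref{eq:tele}, $(\PP_n*V_n)$ is then a Cauchy sequence in $C_0(\real^d)$. Integrating against compactly supported continuous functions shows that its limit $f$ is a density of $\alpha$.

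If $L$ is a Schwartz function with $\wh L$ supported in $\{|t|\le\Lambda/2\}$, then $\PP_n*L_n=(\PP_n*V_n)*L_n$, and therefore
\begin{equation}\label{eq:Lconv}
\Big\|\PP_n*L_n-f\int L\,\dd z\Big\|_\infty\to0.
\end{equation}
Letting $\Lambda\to\infty$ through the integers, we get \eqref{eq:Lconv} a.s.\ for all Schwartz functions with compactly supported Fourier transform. These are dense in the Schwartz space, whose topology is stronger than that of $\norm{\cdot}_*$. By \eqref{eq:amalgam} and the boundedness of $(\Gamma_n)$, \eqref{eq:Lconv} extends to all $L\in C_c^\infty$.

The function $K\ind_{[-R,R)^d}$ is Riemann integrable, so it lies between two functions in $C_c^\infty$ whose integrals are arbitrarily close. Hence it satisfies \eqref{eq:Lconv}. It converges to $K$ in $\norm{\cdot}_*$ as $R\to\infty$, so one more use of \eqref{eq:amalgam} gives \eqref{eq:Lconv} for $L=K$.
\end{proof}

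\subsection{Proof of Theorem~\ref{thm:unif}(ii)}\label{app:unbounded}
By Theorem~\ref{thm:tv}(ii), we may assume that $\sum_n\eps_n/n<\infty=\sum_n\sqrt{\eps_n}/n$. Then $\eps_n\to0$, and $\alpha$ has a density $f$. The next lemma is proved by a greedy descent through nested cubes, a device familiar from branching random walks. We write $|Q|$ for the volume of $Q$.

\begin{lem}\label{lem:gamma}
Almost surely, $\sup_n\Gamma_n=\infty$.
\end{lem}

\begin{proof}
Put $\Gamma_n'=\max(2^d,\norm{K}_*)\Gamma_n$. If $\Gamma_i'\le s$, then
\begin{equation}\label{eq:good}
\norm{f_i}_\infty\le s,\qquad\PP_i(Q)\le s|Q|\quad\text{for all axis-parallel cubes $Q$ of side at least }h_i.
\end{equation}
Suppose the lemma is false. Then there are $s\ge1$, $\delta\in(0,1)$ and a dyadic unit cube $Q^*$ such that the event $\mathcal E=\{\sup_n\Gamma_n'\le s,\ \alpha(Q^*)>2\delta\}$ has positive probability.

\emph{Step 1: the nested cubes.} By \eqref{eq:decay}, there is an integer $B\ge2$ with $h_{Bn}\le h_n/2$ for all $n\ge m$. Put $n_j=B^j$. Let $\kappa\ge1$ be a constant, to be fixed in Step 2, and let $\sigma_j$ be the integer power of two in $[\kappa h_{n_j},2\kappa h_{n_j})$. Then $\sigma_{j+1}\le\sigma_j/2$. The numbers $e_j=1/(n_j\sigma_j^d)$ are comparable to $\eps_{n_j}$, so \eqref{eq:eps} gives
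\begin{equation}\label{eq:ej}
\sum_je_j<\infty,\qquad\sum_j\sqrt{e_j}=\infty.
\end{equation}
Take $J$ large, and in particular so that $n_J\ge m$ and $s\sigma_J^d\le1/4$. Set $Q_{J-1}=Q^*$. For $j\ge J$, let $Q_j$ be a dyadic subcube of $Q_{j-1}$ of side $\sigma_j$ with the largest $M_{n_j}$-mass, with ties broken by a fixed rule. Cut $Q_j$ into halves $Q_j^+$ and $Q_j^-$ along the first coordinate. For $n_j\le i\le n_{j+1}$, define
\[
U_{j,i}=\frac{M_i(Q_j)}{|Q_j|},\qquad D_{j,i}=\frac{M_i(Q_j^+)-M_i(Q_j^-)}{|Q_j|}.
\]
Both are martingales in $i$. Under $M_{n_{j+1}}$, the average density on $Q_{j+1}$ is at least that on the heavier half of $Q_j$. That is,
\begin{equation}\label{eq:gain}
U_{j+1,n_{j+1}}\ge U_{j,n_{j+1}}+|D_{j,n_{j+1}}|.
\end{equation}
Let $\zeta$ be the first $i\ge n_J$ at which $\Gamma_i'>s$ or $U_{j,i}<\delta$, where $j$ is determined by $n_j\le i<n_{j+1}$.

\emph{Step 2: the increments.} Let $n_j\le i<n_{j+1}$, write $Q=Q_j$, and work on $\{i<\zeta\}$. Since $M_i=\PP_i*\rho_i$, \eqref{eq:good} gives $U_{j,i}\le s$. By \eqref{eq:M}, the increments of $U_{j,\cdot}$ and $D_{j,\cdot}$ from $i$ to $i+1$ are, respectively,
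\[
\frac{\varphi_\pm(Y_{i+1})-\alpha_i\varphi_\pm}{(i+1)|Q|},\qquad\text{where}\quad\varphi_\pm(y)=\rho_{i+1}(Q^+-y)\pm\rho_{i+1}(Q^--y).
\]
We have $|\varphi_\pm|\le1$ and $\alpha_i|\varphi_\pm|\le s|Q|\le1/4$. So both increments are bounded by $2e_j$ and have conditional variance at most $se_j/n_j$.

We claim that the increment of $D_{j,\cdot}$ has conditional variance at least $ce_j/n_j$. Choose $u$ with $\eta(u)\le\delta/(4s)$. Let $Q^\circ$ be the set of points of $Q$ at distance more than $uh_i$ from the boundaries of both halves, and let $Q'$ be the closed $2uh_i$-neighbourhood of $Q$. On $Q^\circ$ we have $|\varphi_-|\ge1-2\eta(u)\ge1/2$, and so $|\varphi_--\alpha_i\varphi_-|\ge1/4$. Take $Y\sim\PP_i$, $R_i$ and $Z$ independent. If $Y+R_i\in Q$, then $Y+h_iZ\in Q'$ unless $|R_i|>uh_i$ or $|Z|>u$. Using \eqref{eq:good} twice,
\[
\delta|Q|\le M_i(Q)\le\alpha_i(Q')+s|Q|\eta(u)\le\alpha_i(Q^\circ)+s|Q'\setminus Q^\circ|+\delta|Q|/4.
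\]
Since $h_i\le\sigma_j/\kappa$, we can fix $\kappa$, depending only on $d,u,s,\delta$, so that $s|Q'\setminus Q^\circ|\le\delta|Q|/4$. Then $\alpha_i(Q^\circ)\ge\delta|Q|/2$. The conditional variance is therefore at least
\[
\frac{\delta}{32(i+1)^2|Q|}\ge\frac{\delta e_j}{32B^2n_j},
\]
as claimed.

\emph{Step 3: the gains are summable.} Let $(X_i)_{i\ge n_J}$ start at zero and have increments $(U_{j,i+1}-U_{j,i})\ind\{i<\zeta\}$ for $n_j\le i<n_{j+1}$. This is a martingale. Step 2 and Doob's inequality give $\E\sup_iX_i^2\le4Bs\sum_{j\ge J}e_j$. By \eqref{eq:gain}, if $n_j\le i<n_{j+1}$ and $i\le\zeta$, then
\begin{equation}\label{eq:doob}
U_{j,i}\ge M_{n_J}(Q^*)+X_i+\sum_{l=J}^{j-1}|D_{l,n_{l+1}}|.
\end{equation}
In particular, $\zeta=\infty$ on $\mathcal E\cap\{M_{n_J}(Q^*)>2\delta\}\cap\{\sup_i|X_i|\le\delta\}$. Since $M_n(Q^*)\to\alpha(Q^*)$ a.s., we can fix $J$ so large that $\Pr(\zeta=\infty)>0$.

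Put $D_j^*=D_{j,n_{j+1}\wedge\zeta}$ on $\{\zeta>n_j\}$, and $D_j^*=0$ otherwise. By \eqref{eq:doob} and the bound $U_{j,i}\le s$, the sum of the $|D_j^*|$ with $n_{j+1}<\zeta$ is at most $s+\sup_i|X_i|$. At most one $j$ has $n_j<\zeta\le n_{j+1}$, and for that $j$ we have $|D_j^*|\le U_{j,\zeta-1}+2e_j\le s+2e_j$. Hence
\begin{equation}\label{eq:summable}
\sum_{j\ge J}\E|D_j^*|<\infty.
\end{equation}

\emph{Step 4: the contradiction.} The variable $H_j=D_j^*-\E\{D_j^*\given\calG_{n_j}\}$ is the sum of the increments $\xi_i=(D_{j,i+1}-D_{j,i})\ind\{i<\zeta\}$ over $n_j\le i<n_{j+1}$. Step 2 gives $\E H_j^2\ge ce_j\Pr(\zeta=\infty)$. Rosenthal's inequality for martingales \citep[Theorem~2.12]{hall1980} and Step 2 give
\[
\E H_j^4\le C\,\E\Big(\sum_i\E\{\xi_i^2\given\calG_i\}\Big)^2+C\sum_i\E\,\xi_i^4\le Ce_j^2.
\]
By H\"older's inequality,
\[
2\,\E|D_j^*|\ge\E|H_j|\ge\frac{(\E H_j^2)^{3/2}}{(\E H_j^4)^{1/2}}\ge c\sqrt{e_j}.
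\]
This contradicts \eqref{eq:ej} and \eqref{eq:summable}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unif}(ii)]
We show that the peaks given by the lemma persist in the limit. Fix $u$ with $\eta(u)\le1/2$, and let $\mu_n$ be the supremum of $M_n(Q)$ over axis-parallel cubes of side $(1+2u)h_n$. Then $\mu_n\ge h_n^d\Gamma_n/2$. Since $M_n$ has a density, we can select $\calG_n$-measurably such a cube $Q$, with rational centre, for which $M_n(Q)\ge\mu_n/2$.

We have $\rho_{i+1}\le2\rho_i$, and so $\alpha_i*\rho_{i+1}\le2M_i*K_i$. By \eqref{eq:M},
\[
{\rm Var}\{\alpha(Q)\given\calG_n\}\le\sum_{i\ge n}\frac{\E\{(\alpha_i*\rho_{i+1})(Q)\given\calG_n\}}{(i+1)^2}\le\sum_{i\ge n}\frac{2(M_n*K_i)(Q)}{(i+1)^2}\le\frac{2\mu_n}{n}.
\]
Chebyshev's inequality gives $\Pr(\alpha(Q)\le\mu_n/4\given\calG_n)\le32/(n\mu_n)\le64\eps_n/\Gamma_n$.

Fix $v>0$, and let $\mathcal E_v=\{f\le v\text{ a.e.}\}$. If $\Gamma_n\ge8v(1+2u)^d$, then $\mathcal E_v$ implies $\alpha(Q)\le\mu_n/4$. By Lemma~\ref{lem:gamma}, it follows that $\liminf_n\Pr(\mathcal E_v\given\calG_n)=0$ a.s. L\'evy's zero--one law gives $\Pr(\mathcal E_v)=0$ for every $v$, so $\alpha$ a.s.\ has no bounded density. Finally, each $f_n$ is bounded, so a uniform limit of $(f_n)$ would be a bounded density of $\alpha$.
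\end{proof}

\subsection{Proof of Theorem~\ref{thm:smooth}}\label{app:smooth}
\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Here $N(t)$ is comparable to $(1+|t|)^{1/a}$. Lemma~\ref{lem:fourier}(c) gives
\begin{equation}\label{eq:fdecay}
\E|\wh\alpha(t)|^2\le\E\,G(t)^2\le C(1+|t|)^{-1/a}.
\end{equation}
Put $\beta=(1/a-d)/2$. Then $\E\norm{\alpha}_{H^s}^2<\infty$ for every $s<\beta$.

For the converse, let $\mathcal F\in\calG_k$, and take $t$ with $N(t)\ge k$. The martingale $\wh M_n(t)$ converges to $\wh\alpha(t)$, and $\E\{|\wh\Delta_j(t)|^2\given\calG_{j-1}\}=1-|\wh\alpha_{j-1}(t)|^2\ge1-G(t)^2$ for $j>N(t)$. Orthogonality of the increments and Lemma~\ref{lem:fourier}(b) give
\[
\E\{|\wh\alpha(t)|^2\ind_{\mathcal F}\}\ge\sum_{j>N(t)}\frac{|\wh\rho_j(t)|^2}{j^2}\,\E\{(1-G(t)^2)\ind_{\mathcal F}\}\ge\frac{c}{N(t)}\{\Pr(\mathcal F)-\E\,G(t)^2\}.
\]
Hence, with $c$ not depending on $\mathcal F$ or $k$,
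\begin{equation}\label{eq:flower}
\liminf_{|t|\to\infty}N(t)\,\E\{|\wh\alpha(t)|^2\ind_{\mathcal F}\}\ge c\Pr(\mathcal F).
\end{equation}
By Lemma~\ref{lem:fourier}(c), the variables $N(t)|\wh\alpha(t)|^2$ are bounded in $L^2$, and thus uniformly integrable. So \eqref{eq:flower} extends by approximation to every $\mathcal F\in\sigma(Y_1,Y_2,\ldots)$. Take $\mathcal F=\{\norm{\alpha}_{H^\beta}\le v\}$. If $\Pr(\mathcal F)>0$, then for large $R$,
\[
v^2\ge\E\{\norm{\alpha}_{H^\beta}^2\ind_{\mathcal F}\}\ge c\Pr(\mathcal F)\int_{|t|>R}|t|^{-d}\,\dd t=\infty.
\]
This is impossible, so $\alpha\notin H^\beta$ a.s. This proves (i).

For $0<r<d$, the energy $\iint|x-y|^{-r}\alpha(\dd x)\alpha(\dd y)$ is a constant multiple of $\int|t|^{r-d}|\wh\alpha(t)|^2\,\dd t$, and a measure of finite energy gives no mass to sets of dimension less than $r$ \citep[Chapters~8 and~12]{mattila1995}. By \eqref{eq:fdecay}, the energy is a.s.\ finite for all $r<\min(d,1/a)$. This is the lower bound in (ii).

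For the upper bound, let $A_n$ be the union of the closed balls of radius $h_n\log n$ about $Y_1,\ldots,Y_n$. By \eqref{eq:M}, $\E\,\alpha(A_n^c)=\E\,M_n(A_n^c)\le\eta(\log n)\to0$. Choose a subsequence $(n_i)$ along which these bounds are summable. Then $\alpha$ is a.s.\ carried by $\bigcup_l\bigcap_{i\ge l}A_{n_i}$. For all large $i$, each intersection is covered by $n_i$ balls of radius $Cn_i^{-a}\log n_i$, so it has Hausdorff dimension at most $1/a$.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Battiston and Cappello(2026)]{battiston2026}
Battiston, M. and Cappello, L. (2026). Limit theorems for almost conditionally identically distributed random variables. arXiv:2611.28967.

\bibitem[Benjamini et~al.(2009)]{benjamini2009}
Benjamini, I., Gurel-Gurevich, O. and Solomyak, B. (2009). Branching random walk with exponentially decreasing steps, and stochastically self-similar measures. \emph{Transactions of the American Mathematical Society}, 361:1625--1643.

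\bibitem[Berti et~al.(2013)]{berti2013}
Berti, P., Pratelli, L. and Rigo, P. (2013). Exchangeable sequences driven by an absolutely continuous random measure. \emph{Annals of Probability}, 41:2090--2102.

\bibitem[Christensen et~al.(2026)]{christensen2026}
Christensen, D., Svardal, T., R{\o}nneberg, L. and Stoltenberg, E.~A. (2026). Posterior uncertainty for kernel density estimates. arXiv:2607.03927, version of July 2026.

\bibitem[Devroye(1983)]{devroye1983}
Devroye, L. (1983). The equivalence of weak, strong and complete convergence in $L_1$ for kernel density estimates. \emph{Annals of Statistics}, 11:896--904.

\bibitem[Fong et~al.(2023)]{fong2023}
Fong, E., Holmes, C. and Walker, S.~G. (2023). Martingale posterior distributions. \emph{Journal of the Royal Statistical Society, Series B}, 85:1357--1391.

\bibitem[Hall and Heyde(1980)]{hall1980}
Hall, P. and Heyde, C.~C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.

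\bibitem[Hilbert(2026)]{hilbert2026}
Hilbert, T. (2026). Predictive inference via kernel density estimates. arXiv:2605.14008.

\bibitem[Hilbert et~al.(2026)]{hilbertetal2026}
Hilbert, T., Christensen, D., Svardal, T., R{\o}nneberg, L. and Stoltenberg, E.~A. (2026). Posterior uncertainty for kernel density estimates via predictive inference. Revised version of arXiv:2607.03927.

\bibitem[Kahane(1985)]{kahane1985}
Kahane, J.-P. (1985). \emph{Some Random Series of Functions}, 2nd edition. Cambridge University Press.

\bibitem[Kakutani(1948)]{kakutani1948}
Kakutani, S. (1948). On equivalence of infinite product measures. \emph{Annals of Mathematics}, 49:214--224.

\bibitem[Mattila(1995)]{mattila1995}
Mattila, P. (1995). \emph{Geometry of Sets and Measures in Euclidean Spaces}. Cambridge University Press.

\bibitem[Salem and Zygmund(1954)]{salem1954}
Salem, R. and Zygmund, A. (1954). Some properties of trigonometric series whose terms have random signs. \emph{Acta Mathematica}, 91:245--301.
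\end{thebibliography}

\end{document}
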